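# Flow Tensors of Disjoint Paths in Undirected Graphs: An Algebraic Unique Linkage Theorem and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linkage in an undirected graph is a system of $k$ vertex-disjoint paths with prescribed ends. Its flow tensor of order $d$ records, for any $d$ edges, which paths use them, in which direction and in which order. For fixed $k$ and $d$, we compute in deterministic polynomial time a list of linkages whose flow tensors generate those of all linkages over the integers. One can therefore decide whether a given polynomial of degree $d$ is nonzero on some linkage. The case $d=0$ is the disjoint paths theorem of Robertson and Seymour. The main ingredient is an algebraic form of their unique linkage theorem: if a linkage covers all vertices of a graph whose pathwidth is large in terms of $k$ and $d$, then its flow tensor is an integer combination of the flow tensors of the other linkages. The exponent of the running time depends on $k$ and $d$, and we do not estimate it.

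**Keywords** Disjoint paths, Flow matrices, Linearization, Graph minors, Well-quasi-ordering

## 1 Introduction

Graphs are finite and undirected, and may have parallel edges. An *arc* is an edge together with one of its two directions. We write $N(X)$ for the set of vertices outside $X$ that have a neighbour in $X$.

A *pattern* $\pi$ is a list $(s_1,t_1),\dots,(s_k,t_k)$ of pairs of vertices, called *terminals*, where $s_c=t_c$ is allowed. A *linkage* with pattern $\pi$ is a list $L=(P_1,\dots,P_k)$ of vertex-disjoint paths, with $P_c$ running from $s_c$ to $t_c$. Its incidence vector $\mathbf 1_L$ has one coordinate for each path index and each arc.

Sagnol, Blanco and Sauvage [SBS17] studied the cone generated by the *flow matrices* $\mathbf 1_P\mathbf 1_P^T$ of the $(s,t)$-paths of an acyclic digraph. They showed that membership in this cone is hard, while its linear span is tractable. The span determines which quadratic equations hold for all paths, and hence which quadratic objectives are linear in disguise. Their algorithm relies on acyclicity. In a graph with cycles, even recognizing the entries that are always zero is a disjoint paths problem.

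We compute the span for any fixed number of disjoint paths and any fixed order of interaction. Let $\sigma=(\sigma_1,\dots,\sigma_k)$ range over the lists of sequences of arcs with total length at most $d$. The *flow tensor* $T_d(L)$ has the coordinates

$$T_d(L)_\sigma=\begin{cases}1&\text{if }\sigma_c\text{ is a subsequence of }P_c\text{ for every }c,\\0&\text{otherwise.}\end{cases}$$

A *test of degree $d$* is a function $p(L)=\sum_\sigma T_d(L)_\sigma\,\gamma_\sigma$ with coefficients $\gamma_\sigma$ in an abelian group. It is *nonzero* if $p(L)\ne0$ for some linkage with pattern $\pi$. Every polynomial of degree at most $d$ in $\mathbf 1_L$ is such a test. Tests may also depend on the order in which arcs are visited.

**Theorem 1.1.** *Fix $k$ and $d$. Given an undirected graph $G$ and a pattern $\pi$ with $k$ pairs, one can compute in deterministic polynomial time a list of linkages $L_1,\dots,L_m$ with pattern $\pi$ such that, for every linkage $L$ with pattern $\pi$, the tensor $T_d(L)$ is an integer combination of the $T_d(L_i)$.*

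**Theorem 1.2.** *For all $k$ and $d$ there is $w$ with the following property. Let $L$ be a linkage with at most $k$ paths that covers all vertices of an undirected graph of pathwidth greater than $w$. Then $T_d(L)$ is an integer combination of the flow tensors of the other linkages with the same pattern.*

**Related work** For one path in an acyclic digraph, the dual question of recognizing linearizable costs was solved by Hu and Sotirov [HS21], and for every order by Çela et al. [CKL+23]. In general digraphs it is coNP-complete [CKL+21], and finding two disjoint paths is NP-hard [FHW80].

For $d=0$, Theorems 1.1 and 1.2 are the disjoint paths theorem and the unique linkage theorem of Robertson and Seymour [RS95, RS09]; see also [KW10]. The closest extensions concern constraints that are *additive* along the paths. Huynh [Huy09] treats labels in a fixed finite abelian group. Liu and Yoo [LY25] treat boundedly many conditions, each forbidding boundedly many values of a sum in an abelian group, with an exponent independent of the parameters. For nonlinear rank constraints on a path, there are randomized algorithms in characteristic two [EKW23] and deterministic ones in planar graphs [FGKS23]. Van der Holst [Hol09] handles a bilinear function of two disjoint cycles, the linking number. We know of no earlier polynomial-time algorithm for general nonlinear constraints on $k$ paths with prescribed ends.

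Our combination of Higman's lemma with leading terms goes back to Cohen [Coh67]; see also [AH07, SS17]. The frontier argument of Section 4.1 comes from [RS09]. Section 5 follows the wall/clique scheme of [RS95]. It works inside a minimal piece with small boundary, as in [GKMW11], and uses a simple form of the combing idea of [GST23].

**Organization and contribution** Section 2 collects elementary facts about tests. Section 3 proves Theorem 1.2 for grids whose rows lie on the linkage. The relation is obtained by a finiteness argument, without being constructed. Section 4 reduces the general case to grids. This proof of Theorem 1.2 uses neither the unique linkage theorem nor the graph structure theorem. Section 5 proves Theorem 1.1, and does use results on graph minors. Applications follow in Section 6 and open questions in Section 7.

## 2 Isolated linkages

A list as in Theorem 1.1 is called *generating*. A list is generating if and only if every nonzero test of degree $d$ is nonzero on one of its members. For the "if" part, use the test that reduces $T_d(L)$ modulo the lattice generated by the list.

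A linkage $L$ is *$d$-isolated* if $T_d(L)$ is not an integer combination of the tensors of the other linkages with its pattern. Equivalently, some test of degree $d$ is nonzero on $L$ alone. We use three properties.

**(P1)** An isolated linkage remains isolated when edges outside it are deleted, and when some of its paths are deleted together with their vertices.

**(P2)** Contract disjoint trees, each of which meets $L$ in exactly one subpath, possibly a single vertex. If $L$ is $d$-isolated, its image is $2d$-isolated.

Indeed, linkages of the contracted graph lift uniquely through the trees. The route through a tree is determined by the at most two arcs by which the path enters and leaves it. Thus $T_d$ of the lift is a linear function of $T_{2d}$.

**(P3)** For a subgraph $B$, let $L_B$ be the linkage formed by the vertices and edges common to $L$ and $B$, and let $\partial$ be its set of terminals. Deleting the edges and inner vertices of $L_B$ from $L$ leaves a linkage in the *outer graph* $G-E(B)-(V(B)\setminus\partial)$. Any linkages $S$ in $B$ and $R$ in the outer graph with these two patterns combine into a linkage $R*S$ with the pattern of $L$.

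The tensor $T_d(R*S)$ is bilinear in $T_d(R)$ and $T_d(S)$. If $p$ has degree $d$, then so does $p(R*\cdot)$. The difference $p(\cdot*S)-p(\cdot*S')$ has degree $d-1$, because the terms with no arc in $B$ cancel. A test of degree $-1$ is zero.

Next, take disjoint subpaths $A_1,\dots,A_s$ of $L$, called *rails*. Orient each rail arbitrarily and cut it into $n$ consecutive nonempty intervals. The $i$th *block* is the subgraph induced by the $i$th intervals. The rails give $s$ disjoint paths in a block from its $s$ first vertices to its $s$ last vertices. The block is *flexible* if it contains a second such system, with any pairing of the ends.

For $s=1$, any edge of the block outside $L$ makes it flexible. For $s=2$, so does a *cross*: two disjoint edges between the rails that meet them in opposite orders.

**Lemma 2.1.** *If $(d+1)\,s!$ blocks are flexible, then $L$ is not $d$-isolated.*

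*Proof.* Divide the blocks into $d+1$ consecutive runs with at least $s!$ flexible blocks each. The second system of a flexible block permutes the rails. Within a run, two partial products of these permutations coincide. Switching the flexible blocks between them reroutes the run without changing which ends are joined.

For $I\subseteq\{1,\dots,d+1\}$, let $L_I$ be obtained by rerouting the runs in $I$. A coordinate of $T_d$ involves at most $d$ arcs, so some run does not affect it. Hence $\sum_I(-1)^{|I|}T_d(L_I)=0$. □

Finally, consider a sequence of pairwise disjoint tuples, all of the same length, in a linear order. It is *homogeneous* if the coordinates fall into classes, called *sweeps*, with two properties:

- different sweeps occupy disjoint intervals;
- within a sweep, the tuples occupy disjoint subintervals in increasing or in decreasing order.

By Ramsey's theorem, applied to the order types of pairs of tuples, every long enough sequence has a long homogeneous subsequence. We may also require each coordinate to be constant under a given finite colouring.

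## 3 Linkages on grids

A *diagram* $\Delta$ of order $r$ consists of $r$ horizontal paths, called *rows*, and a partial matching of their $2r$ ends. The ends are called *ports* and the matching edges *straps*. The rows and straps must form a linkage $L_\Delta$, whose terminals are the unmatched ports. We order the left ports from top to bottom, followed by the right ports from top to bottom.

In the graph $H(\Delta,D)$, each row has $2D+1$ inner vertices, placed in columns $-D,\dots,D$. In each column, vertical edges join consecutive rows.

**Theorem 3.1.** *For all $k,d$ there are $r,D$ such that, for every diagram $\Delta$ of order $r$ with at most $k$ paths, $L_\Delta$ is not $d$-isolated in $H(\Delta,D)$.*

Fix $k$ and $d$. A diagram with at most $k$ paths is *rigid* if $L_\Delta$ is $d$-isolated in $H(\Delta,D)$ for every $D$. A relation valid for $D$ remains valid for larger $D$, and there are finitely many diagrams of each order. It therefore suffices to show that rigid diagrams have bounded order.

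### 3.1 Two properties of rigid diagrams

**Lemma 3.2.** *In a rigid diagram, the number of straps that join two ports on the same side at distance $q$ is bounded in terms of $k,d,q$.*

*Proof.* Each such strap gives a tuple of $q+1$ consecutive rows. Order all rows along $L_\Delta$. If there are many such straps, we obtain a long homogeneous sequence of these tuples, in which each coordinate lies on a fixed path and is traversed in a fixed direction. Each sweep spans a rail, which we orient by increasing tuple index.

If two adjacent rows of a tuple belong to the same sweep, the vertical edges between them give many flexible blocks on one rail. This contradicts Lemma 2.1.

Otherwise, note that the first and last rows of a tuple are consecutive on $L_\Delta$. They belong to the same sweep, and one points left while the other points right. So some two adjacent rows point in opposite directions. Two vertical edges between them form a cross. This happens in every tuple, which again contradicts Lemma 2.1. □

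Suppose that some disjoint intervals of ports, each on one side, have been designated as *sectors*. A *break* is a pair of consecutive ports of a sector whose partners are not two other consecutive ports of a sector.

Picture the ports on the boundary of a region in which curves may be drawn. An *$m$-mixer* is a set of straps whose ports lie in at most three disjoint intervals, each inside a sector, with the following property. Suppose that $m$ wires enter a thin collar of a designated interval at a designated end. Then any pairing of these wires can be realized by disjoint routes, made of curves in the collars of the intervals and of straps of the mixer. This property depends only on the order of the ports.

**Lemma 3.3.** *For every even $m$ there is $\mu$ such that the following holds. In a rigid diagram, let $\Sigma$ be a union of at most $b$ sectors in which all but at most $b$ ports have their partner in $\Sigma$. If the number of breaks in $\Sigma$ is large enough in terms of $k,d,b,m,n$, then $\Sigma$ contains $n$ $m$-mixers with pairwise disjoint intervals and at most $\mu$ straps each.*

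The proof is in the appendix.

### 3.2 An embedding lemma

The rows and column $0$ form a spanning tree of $H(\Delta,D)$. The remaining edges, taken over all $D$ and oriented arbitrarily, are the *generators* of $\Delta$.

We well-order the generators. The vertical edges come first, sorted by distance from column $0$, then by side, then by row. The straps follow, in an order with this property for a function $f$ depending only on $k$:

**(O)** Any $n$ straps have a copy among the first $f(n)$ straps. The ports of the copy lie on the same sides, and in the same order relative to each other, to the terminals and to the ports of the first $n$ straps.

Such an order is built in rounds. When $n$ straps have been listed, append a representative of every order type of $n$-tuples of straps relative to the terminals and the listed straps, and at least one new strap. The number of types is bounded in terms of $n$ and $k$.

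An *embedding* $\varphi$ represents a subdivision of $H(\Delta,D)$ as a subgraph of some $H(\Delta',D')$, with each terminal sent to the corresponding terminal. For a generator $g$ of $H(\Delta,D)$, let $\varphi_*(g)$ be the signed sum of the generators on the image of its fundamental cycle.

**Lemma 3.4.** *Let $\Delta_1,\Delta_2,\dots$ be rigid diagrams whose orders tend to infinity, each with a list of marked generators of bounded length. There is a subsequence with the following property. For all $i,D$ and all sufficiently large $j$, there is an embedding $\varphi$ of $H(\Delta_i,D)$ into some $H(\Delta_j,D')$ that misses a strap and satisfies:*

$(*)$ *If $s$ and $s'$ are corresponding marks, then $\varphi_*(s)$ is $\pm s'$ plus a combination of smaller generators. For $g<s$, the sum $\varphi_*(g)$ involves only generators smaller than $s'$.*

*Proof.* **Normalization.** We pass to subsequences repeatedly. We may assume that the lists have the same length, and that corresponding marks are of the same kind and compare in the same way.

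We may also assume that the rank of each marked strap among the straps is constant or tends to infinity. Let $n_0$ be the largest constant rank, or $0$ if there is none. Call the first $n_0$ straps *fixed*. After dropping some initial diagrams, the marks of growing rank are not fixed.

The terminals and the ports of the fixed straps cut the two sides into sectors. We may assume that this arrangement is the same in all diagrams, and that the number of straps between any two sectors is constant or tends to infinity. In the second case the sectors are *adjacent*. A *group* is a connected component of this adjacency relation.

A strap that is not fixed is *special* if it is marked or joins two groups. The *level* of a strap is the number of marked straps that are smaller than or equal to it. There are boundedly many special straps, so we may assume that their arrangement and levels are always the same. We may further assume that the number of breaks in each group is constant or tends to infinity. The group is then called *tame* or *wild*, respectively.

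Cut the sectors of a tame group at all breaks and on both sides of each port of a special strap. The other straps match the remaining intervals monotonically in pairs. No interval is matched to itself, since its middle pair would be a break. We may assume that the arrangement of these pairs is always the same. Each pair of intervals gives a word, the sequence of levels of its straps. By Higman's lemma [Hig52], we may assume that for $i<j$ each word of $\Delta_i$ is a subsequence of the corresponding word of $\Delta_j$.

Lastly, consider the rows touched by marked vertical edges, and the distances of these edges from column $0$. We may assume that they are always arranged in the same way. We may also assume that all gaps are nondecreasing in $i$, including the gaps to the top row, the bottom row and column $0$.

**The grid.** Fix $i$ and $D$, and let $j$ be large. Choose increasing injections on rows and on distances from column $0$ that fix column $0$ and send marked vertical edges to the corresponding marks. They embed the grid of $H(\Delta_i,D)$. Each vertical generator becomes a sum of vertical generators. Property $(*)$ follows whenever $g$ or $s$ is vertical.

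On each side, the columns beyond this image form a rectangle of arbitrary length. The images of the rows of $\Delta_i$ end on its inner side, and we regard these ends as the ports of $\Delta_i$. The ports of $\Delta_j$ lie on its outer side. Any noncrossing matching of some of these points is realized by disjoint grid paths: close the pairs on a common side one at a time, innermost first, and shift the remaining paths one at a time. So it suffices to draw disjoint curves.

Join corresponding terminals, and corresponding ports of fixed straps. These curves cut the rectangles into one disc for each sector.

**Tame groups.** The subsequence relations map the ports of $\Delta_i$ in the group to ports of $\Delta_j$. This map preserves order, straps and levels, and sends ports of special straps to the corresponding ports. Join each port to its image.

**Wild groups.** Start a wire at every port of $\Delta_i$ in the group, and at every port of a special strap of $\Delta_j$ in the group. The number $m$ of wires does not depend on $j$. We must join the two ports of each nonspecial strap of $\Delta_i$, and join each port of a special strap to the corresponding port.

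Fix a spanning tree on the sectors of the group. For each tree edge, choose $m$ nonspecial straps of $\Delta_j$ between its two sectors. Choose also an $m$-mixer in the group whose intervals contain no port of these straps or of a special strap.

All these *auxiliary* straps can be chosen with ranks bounded independently of $j$. Indeed, for large $j$, adjacency and Lemma 3.3 supply any fixed number of connecting straps and of disjoint mixers. Property (O) supplies copies of bounded rank in the same sectors. A bounded number of forbidden ports rules out only boundedly many of them.

Root the tree at the sector containing the entrance of the mixer, and remove the collars of the mixer from the discs. Two disjoint sets of equal size on a circle always admit a noncrossing matching between them. Working from the leaves, we can therefore lead all wires in a disc to the straps towards its parent. In the root disc, lead them to the mixer, which joins them as required.

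**Verification.** A fixed strap is sent to the strap of the same rank. The image of any other strap $g$ uses grid edges, auxiliary straps, and at most one further strap. This further strap has the level of $g$, and is the corresponding mark if $g$ is marked.

If $g$ is not fixed and $g\le s$ for a mark $s$, then the rank of $s'$ tends to infinity. For large $j$, all auxiliary straps are therefore smaller than $s'$. This proves $(*)$. The number of straps used is bounded independently of $j$, so some strap is missed. □

### 3.3 Leading terms

*Proof of Theorem 3.1.* A path spells a word in the generators and their inverses. Substitute $1+z_g$ for $g$ and $1-z_g+z_g^2-\cdots$ for $g^{-1}$, with noncommuting variables $z_g$. This is the Magnus expansion. For a linkage $L$, let $[L]$ be the tensor product of the expansions of its paths, truncated above total degree $2d$.

The tensor $T_d(L)$ is a linear function of $[L]$. To see this, replace each generator by its fundamental loop at a fixed root, and multiply by the tree paths to the terminals. This recovers the truncated expansion with one variable for every edge. A path uses each edge at most once. In the factor for an edge $e$, the coefficient of $z_e^2$ indicates backward use, and the sum of the coefficients of $z_e$ and $z_e^2$ indicates forward use. Since the variables do not commute, each coordinate of $T_d(L)$ is a sum of coefficients of degree at most $2d$.

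A monomial is a list of words, one for each path. Order monomials as follows:

1. smaller total degree makes a monomial *larger*;
2. for equal degree, use a fixed order on the lists of word lengths;
3. for equal word lengths, compare lexicographically.

This is a well-order. The largest monomial of an element is its *leading* monomial.

Suppose that there are rigid diagrams $\Delta_i$ whose orders tend to infinity. Let $\mathcal N_i$ be the group generated by the $[L]$, for all linkages $L\ne L_{\Delta_i}$ with the same pattern in any $H(\Delta_i,D)$. Rigidity gives $[L_{\Delta_i}]\notin\mathcal N_i$. Choose

$$y_i\in[L_{\Delta_i}]+\mathcal N_i$$

with the smallest possible leading monomial $m_i$, and let $c_i\neq0$ be its coefficient. We may assume that all $m_i$ have the same word lengths. Mark their letters, and pass to the subsequence of Lemma 3.4.

Choose $i_0$ such that $c_1,\dots,c_{i_0}$ generate the same ideal of $\mathbb Z$ as all the $c_i$. Choose $D$ such that each $y_i$ with $i\le i_0$ is a combination of linkages of $H(\Delta_i,D)$. For one large $j$, we have embeddings $\varphi_i$ into $\Delta_j$ for all $i\le i_0$.

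An embedding acts on the word of each path by a group homomorphism, followed by multiplication on both sides by fixed words. It thus induces a linear map $\Phi_i$ with $\Phi_i[L]=[\varphi_i(L)]$. Since $\varphi_i$ misses a strap, $\Phi_i(y_i)\in\mathcal N_j$.

On the part of lowest degree, $\Phi_i$ replaces each letter $g$ by $\varphi_{i*}(g)$. By $(*)$, it sends $m_i$ to $\pm m_j$ plus smaller monomials. Now take a smaller monomial with the same word lengths. It first differs from $m_i$ by having a letter $g$ in place of a larger mark $s$. In every monomial of its image, the earlier letters are at most those of $m_j$, and this letter is smaller than $s'$. Hence $\Phi_i(y_i)$ has leading term $\pm c_im_j$.

Some integer combination of the $\Phi_i(y_i)$ therefore has leading term $c_jm_j$. Subtracting it from $y_j$ contradicts the choice of $m_j$. □

## 4 The unique linkage theorem for flow tensors

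### 4.1 From large pathwidth to grids

*Proof of Theorem 1.2.* Suppose that $L$ covers all vertices and is $d$-isolated. Take $r,D$ from Theorem 3.1 for $k$ and $2d$. Choose $s^*$ such that every tree on $s^*$ nodes has a path on $r$ nodes or a node of degree at least $4(d+1)(k+1)$.

Graphs of large enough pathwidth contain any given forest as a minor [RS83], and trees have unbounded pathwidth. If $w$ is large, we therefore have as many disjoint connected subgraphs $F_1,F_2,\dots$ of pathwidth greater than $s^*$ as we need.

A *strip* of order $s$ and length $n$ consists of $s$ rails cut into $n$ blocks, and a tree $\Lambda$ on the set of rails, such that:

- any two rails adjacent in $\Lambda$ are joined in every block by an edge outside $L$;
- each block is assigned a subgraph $F_i$ that it meets, with different subgraphs for different blocks.

Long strips of order $1$ exist, because many $F_i$ meet the same path of $L$. We show that, for $s<s^*$, a long enough strip of order $s$ yields a strip of order $s+1$ of any prescribed length.

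Merge consecutive blocks into $(d+1)s!$ long runs. By Lemma 2.1, one run induces a block $J$ that is not flexible. Restrict the strip to $J$.

A *frontier* is a choice of one vertex on each rail such that no edge of $J$ joins a vertex before it to a vertex after it. The first vertices form a frontier. Every frontier other than the last can be advanced by one step on some rail. Otherwise, each of its vertices on an unfinished rail would have an edge outside $L$ to a vertex after the frontier. These edges define a map from the unfinished rails to themselves. Rerouting along a cycle of this map would make $J$ flexible.

We obtain a sequence of frontiers from the first vertices to the last. The unions of consecutive frontiers form a path decomposition of $J$ of width at most $s$. In particular, no $F_i$ is contained in $J$.

Select frontiers whose vertices on the first rail lie $4s+2$ blocks apart. Of the $4s+1$ blocks between two consecutive selected vertices, at least $2s+1$ avoid both frontiers. These blocks are connected, so they lie strictly between the frontiers. One of their assigned subgraphs also avoids both frontiers. It is connected and not contained in $J$, so it has an edge from a vertex strictly between the frontiers to a vertex outside $J$. This edge is not in $L$.

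The edges found for different pairs of frontiers lie in different $F_i$, and are therefore disjoint. Many of them start on the same rail and end on the same one of the at most $k+s$ components of $L-V(J)$. By the Erdős–Szekeres theorem, many of these have their outer ends in monotone order. The outer ends span a new rail. Cutting the old rails at suitable selected frontiers gives the strip of order $s+1$.

Now take a long strip of order $s^*$. If $\Lambda$ has a path on $r$ nodes, use these rails and $2D+3$ blocks. By deleting edges and unused paths, and contracting subpaths of $L$, we obtain a graph $H(\Delta,D)$. By (P1) and (P2), $L_\Delta$ is $2d$-isolated in it. This contradicts Theorem 3.1.

Otherwise, some rail $A$ has $4(d+1)$ neighbours in $\Lambda$ on one component $A'$ of $L-V(A)$. Number them along $A'$. Take the edge between $A$ and the $\ell$th neighbour in block $\ell+1$ if $\ell$ is odd, and in block $\ell-1$ if $\ell$ is even. These edges form $2(d+1)$ consecutive crosses between $A$ and $A'$. This contradicts Lemma 2.1. □

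### 4.2 Vertices forced by a test

A *model* of a graph $\Theta$ assigns disjoint connected *branch sets* to its vertices, with an edge between two branch sets whenever the vertices are adjacent. It is *$Y$-rooted* if every branch set meets $Y$.

We use the following theorem of Hodor, La, Micek and Rambaud [HLMR24]. Suppose that a graph $M$ has no $Y$-rooted model of a tree $\Theta$. Then some induced subgraph containing $Y$ has a path decomposition of width bounded in terms of $\Theta$, such that every component of the rest of $M$ has all its neighbours in one bag.

A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the minimum size of a set meeting all members. If $|X|$ is smaller than the order, all members avoiding $X$ lie in one component of $M-X$, denoted by $C(X)$. Every tree decomposition has a bag that meets all members, and the largest order of a bramble is the treewidth plus one [ST93].

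**Lemma 4.1.** *For all $k,d$ there is $\rho=\rho(k,d)$ with the following property. Let $p$ be a nonzero test of degree $d$ for a pattern with at most $k$ pairs in $G$. Let $M\subseteq G$ have a bramble of order greater than $\rho$.*

*(i) There is $X\subseteq V(M)$ with $|X|\le\rho$ such that no vertex of $C(X)$ lies on every linkage with $p\ne0$.*

*(ii) There are $X\subseteq V(M)$ with $|X|\le\rho$ and a linkage $L$ with $p(L)\neq0$ such that $C(X)$ contains no terminal, and every edge of $L$ with an end in $C(X)$ belongs to $M$.*

*Proof.* (i) Let $\Theta$ be a tree whose pathwidth exceeds the bound of Theorem 1.2 for $k$ and $2d$. Let $Y$ be the set of vertices of $M$ that lie on every linkage with $p\ne0$.

Suppose that $M$ has a $Y$-rooted model of $\Theta$. Spanning trees of its branch sets, with one edge for each edge of $\Theta$, form a tree $Q$. Choose $L$ with $p(L)\ne0$ and with the fewest edges outside $Q$. Any linkage $L'\subseteq L\cup Q$ with $p(L')\ne0$ has the same edges outside $Q$. The symmetric difference of $L$ and $L'$ then lies in $Q$ and has even degrees, so it is empty. Thus $L$ is $d$-isolated in $L\cup Q$.

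Split each branch tree into subtrees containing exactly one vertex of $L$, and contract them. The resulting graph has a $\Theta$ minor, and its vertices are covered by a $2d$-isolated linkage. This contradicts Theorem 1.2.

So the quoted theorem applies. Let $\rho$ bound the size of its bags. For each remaining component $C$, attach a leaf bag $C\cup N(C)$. The bag meeting all members of the bramble must be such a leaf. Take $X=N(C)$.

(ii) Choose $L$ with $p(L)\ne0$ and with the fewest edges outside $M$. In $M\cup L$, every linkage with $p\ne0$ contains all these edges and all terminals. Apply (i) in this graph. □

**Corollary 4.2.** *Let each of $G_1,\dots,G_n$ have a feasible pattern with at most $k$ pairs. Suppose that they have a common subgraph $M$ with a bramble of order greater than $n\,\rho(k,0)$. Then there is a vertex of $M$ that is avoided by some linkage in each $G_i$.*

*Proof.* Apply Lemma 4.1(i) to each $G_i$ with $p=1$. Some member of the bramble avoids all the resulting sets $X$. Any of its vertices will do. □

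## 5 Computing a generating list

No edge can be deleted safely for all tests, since a test may require that very edge. We instead find an edge with the following property: any test that requires it can be replaced by tests of smaller degree.

**Proposition 5.1.** *For all $k,d$ there are $w,q$ and a polynomial-time algorithm with the following behaviour. Given $G$ and a pattern with at most $k$ pairs, it either correctly reports that $G$ has treewidth at most $w$, or returns an edge $e$ and a list of subgraphs that contain $e$ and have treewidth at most $w$.*

*In the second case, for every nonzero test $p$ of degree $d$, there are a linkage $L$ with $p(L)\ne0$ and a listed subgraph $B$ such that $L_B$ has at most $q$ paths and $B-e$ contains a linkage with the pattern of $L_B$.*

### 5.1 Tools from graph minors

For fixed parameters, bounded treewidth can be tested, and linkages and clique models can be found, in polynomial time [RS95]. We need four more results. Walls, perimeters and compasses are as in [RS95].

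**(T1) Flat walls** [RS95, SST24]. For every $t$ there is $a$, and for every $t,h$ there is $w_0$, such that the following holds. In a graph $G$ of treewidth greater than $w_0$, one can find in polynomial time either a model of $K_t$, or a set $A$ of at most $a$ vertices and a flat wall $W$ of height at least $h$ in $G-A$ whose compass has treewidth at most $w_0$.

We use only this consequence of flatness. The perimeter $Z$ of an interior subwall separates, in $G-A$, the part of $W$ inside $Z$ from the part outside $Z$. The components of $G-A-Z$ that meet the inside part lie in the compass.

**(T2) Irrelevant vertices** [RS12]. For every $\kappa$ there is $h'$ such that the following holds. Let a graph be the union of a plane graph $\Gamma$ and a graph $K$ that contains all terminals. Suppose that $v$ is surrounded by $h'$ disjoint concentric cycles of $\Gamma$, inside a disc that contains no vertex of $K$. Then every feasible pattern with at most $\kappa$ pairs remains feasible after deleting $v$.

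**(T3) Routing through a clique** [RS95]. Let $X$ be a vertex set in a graph with a clique model of at least $2|X|$ branch sets. Suppose that no set of fewer than $|X|$ vertices separates $X$ from a branch set that it avoids. Then every pattern formed by disjoint pairs and single vertices of $X$ is feasible.

**(T4) Important separators** [CLL09]. For vertices $x,y$, consider the connected sets $Q\ni x$ with $y\notin Q\cup N(Q)$ and $|N(Q)|\le\sigma$. At most $4^\sigma$ of them are maximal under inclusion.

### 5.2 Proof of Proposition 5.1

Here *bounded* means bounded in terms of $k$ and $d$. Put

$$\rho=\rho(k,d),\qquad \sigma=2\rho+3,\qquad t=\sigma(\sigma+2k)4^\sigma+2.$$

The height $h$ is determined in Case 1, and $w_0$ comes from (T1).

Suppose that $G$ has treewidth greater than $w_0$. Choose an inclusion-minimal connected set $C_0$ with $|N(C_0)|\le\sigma$ such that $G[C_0]$ has treewidth greater than $w_0$. It is found by enumerating $N(C_0)$. Apply (T1) to $G[C_0]$.

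**Case 1: a flat wall $W$.** Add $N(C_0)$ to $A$, and put $\kappa=\rho+a+\sigma+2k$. Take concentric interior subwalls $W_0\supset W_1\supset\dots\supset W_n$, where $n=3\rho+1$. The $j$th *band* is the part of $W$ between the perimeters of $W_{j-1}$ and $W_j$, both included.

Split a cycle running around the middle of each band into two paths, a *gate* and a *slit*. Choose the thickness of the bands and the number of branch vertices in the gates large enough in terms of $\kappa$ and $\rho$. Then each slit is surrounded by the $h'$ cycles of (T2), within a disc in the interior of its band. These cycles run along both sides of the slit and pass through the gate. The two parameters do not depend on the height of $W_n$.

Let $I_j$ consist of the perimeter of $W_j$ and the components inside it, as in (T1). Let $H_j$ be the union of $G[I_j\cup A]$ with the inner half of band $j$, including the gate but not the slit. Let $\partial_j$ consist of $A$, the branch vertices of the gate, and the terminals in $H_j$.

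The sets $\partial_j$ have bounded size, so they carry boundedly many patterns. Choose the height of $W_n$ large enough for Corollary 4.2. Then some edge $e$ of $W_n$ has the following property for all $j$: every pattern on $\partial_j$ that is feasible in $H_j$ is feasible in $H_j-e$. We find $e$ by testing all edges.

Use the bramble of $W$ formed by the unions of a row and a column. For each $X\subseteq V(W)$ with $|X|\le\rho$, and each $j$ such that band $j$ lies in $C(X)$, list

$$B=G[I_j\cup A]\ \cup\ W[C(X)\cup X].$$

Since $B-A$ lies in the compass, $B$ has bounded treewidth.

Given $p$, take $X$ and $L$ from Lemma 4.1(ii) with $M=W$. A component of $W-X$ other than $C(X)$ meets only rows and columns that meet $X$. Since the bands are thick, a vertex of $X$ and the small components adjacent to it meet at most three bands. So some band $j$ lies in $C(X)$.

For the corresponding $B$, every end of a path of $L_B$ is a terminal or lies in $X\cup A$. Thus $L_B$ has at most $\kappa$ paths, and none ends in the band. In $B$, the interior of the band is incident with wall edges only.

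By (T2), applied to one vertex at a time, the pattern of $L_B$ has a linkage in $B$ that avoids the slit. The part of this linkage in $H_j$ has its terminals in $\partial_j$. It can therefore be replaced by a linkage avoiding $e$.

**Case 2: a model of $K_t$.** Let $Z$ contain one vertex from each branch set. A *pocket* is a connected set $Q$ with

$$|N(Q)|+|Q\cap Z|\le\sigma .$$

Join a new vertex $y$ to each vertex of $Z$ by a path of length two. Then (T4) shows that each vertex lies in at most $4^\sigma$ maximal pockets. A pocket meets at most $\sigma$ branch sets, since each of them meets $N(Q)$ or lies in $Q$.

By the choice of $t$, two branch sets avoid every pocket that contains a terminal or a vertex of $N(C_0)$. Let $e=uv$ join these two branch sets. We use the other $t-2$ branch sets as a bramble.

Let $U$ be the union of the pockets containing $u$ or $v$. It contains no terminal. Each of these pockets is a proper subset of $C_0$, so it induces a graph of treewidth at most $w_0$. Since $U$ is a union of at most $2\cdot4^\sigma$ pockets, both $|N(U)|$ and the treewidth of $G[U]$ are bounded.

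*Claim.* We can compute a subgraph $M$ of bounded treewidth with three properties:

- $M$ contains $e$ and all edges incident with $U$;
- $M$ contains a clique model on the $t-2$ remaining vertices of $Z$ that avoids $u$ and $v$;
- every pocket of $M$ that contains $u$ or $v$ lies in $U$.

To construct $M$, take minimal trees for the branch sets. Let $V_0$ consist of the following vertices, as far as they lie outside $U$: the vertices of $N(U)\cup Z\cup\{u,v\}$, the ends of the model's edges between branch sets, and the vertices of degree at least three in the trees. This set is bounded. Put $G'=G-U-V_0$.

The model meets $G'$ in a linkage with boundedly many paths. Record its pattern. For all disjoint $V_1,V_2\subseteq V_0$, take a maximum family of disjoint paths in $G'$ from $N(V_1)$ to $N(V_2)$, truncated at $\sigma+1$ paths. Record its pattern as well.

Let $M'$ be a minimal subgraph of $G'$ in which all recorded patterns are feasible. By Corollary 4.2 it has bounded treewidth. Let $M$ consist of $M'$ and all edges incident with $U\cup V_0$. Then $M$ has bounded treewidth and the first two properties.

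For the third, let $Q$ be a pocket of $M$ containing, say, $u$. Put $Y=N_M(Q)$, $V_1=V_0\cap Q$ and $V_2=V_0\setminus(Q\cup Y)$. The set $Y\cap V(G')$ meets all paths of $M'$ from $N(V_1)$ to $N(V_2)$. By Menger's theorem, a set $Y'\subseteq V(G')$ that is no larger meets all such paths of $G'$.

Let $Q'$ be the component of $u$ in $G-Y'-(Y\setminus V(G'))$. Then $Q'\cap(U\cup V_0)\subseteq Q$, so $Q'$ is a pocket of $G$ and lies in $U$. If $Q$ left $U$, a path in $Q$ from $u$ to its first vertex outside $U$ would lie in $U\cup V_0$, and hence in $Q'$. This is impossible, which proves the claim.

For each $X^*\subseteq V(M)$ with $|X^*|\le\rho$, let $C^*$ be the component of $M-e-X^*$ selected by the bramble. List the subgraph $B$ of $M$ induced by $X^*$, by $C^*$, and by the components of $M-e-X^*$ that contain $u$ or $v$.

Given $p$, take $X$ and $L$ from Lemma 4.1(ii). Choose $X^*$ of minimum size with $C^*\subseteq C(X)\cup U$. The set $X$ qualifies, so $|X^*|\le\rho$.

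A component other than $C^*$ that contains $u$ or $v$ has at most $\rho+1$ neighbours in $M$ and at most $\rho+2$ vertices in $Z$. By the claim, it lies in $U$. Hence $V(B)\setminus X^*\subseteq C(X)\cup U$. None of these vertices is a terminal, and all edges of $L$ incident with them lie in $B$. So the terminals of $L_B$ lie in $X^*$.

The graph $(M-e)[C^*\cup X^*]$ contains at least $2\rho$ branch sets. A smaller set separating $X^*$ from one of them would contradict the minimality of $X^*$. By (T3), this graph contains a linkage with the pattern of $L_B$. □

### 5.3 The algorithm

On graphs of bounded treewidth, a generating list is computed by the usual dynamic program for disjoint paths. It sorts partial solutions into boundedly many states, within which they are interchangeable. Gluing is bilinear on flow tensors, so it suffices to keep a generating list for each state.

We keep a candidate only if its tensor is outside the lattice generated so far, which is tested with the Hermite normal form. For $0/1$ vectors of dimension $m$, at most $m$ candidates increase the rank. Every other one at least halves the determinant. By Hadamard's bound, the lists have polynomial size.

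---

**Algorithm 1** $\mathrm{Gen}(G,\pi,d)$

1. If $d=-1$, return the empty list.
2. Apply Proposition 5.1. If it reports bounded treewidth, return the list found by dynamic programming.
3. Start with the list $\mathrm{Gen}(G-e,\pi,d)$.
4. For every listed $B$, and every way of splitting $\pi$ as in (P3) with at most $q$ pairs inside $B$:
   - compute a generating list of degree $d$ in $B$ by dynamic programming;
   - call $\mathrm{Gen}$ on the outer graph and outer pattern with degree $d-1$;
   - add all combinations $R*S$ of members of these two lists.
5. Return the list.

---

*Proof of Theorem 1.1.* We use induction on $d$, for all $k$ at once, and then on the number of edges. Let $p$ be a nonzero test of degree $d$. If $p$ is nonzero in $G-e$, step 3 finds a linkage with $p\ne0$.

Otherwise, take $L$ and $B$ from Proposition 5.1 and write $L=R_0*L_B$. The test $p(R_0*\cdot)$ is nonzero, so the list for $B$ contains some $S$ with $p(R_0*S)\ne0$. Let $S'$ be a linkage in $B-e$ with the same pattern. Every $R*S'$ avoids $e$, so $p(R*S')=0$. Therefore

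$$p(\cdot*S)=p(\cdot*S)-p(\cdot*S')$$

is a nonzero test of degree $d-1$, by (P3). By induction, the outer list contains some $R$ with $p(R*S)\ne0$.

The calls in step 3 form a chain of length at most $|E(G)|$. Each of them makes polynomially many calls of degree $d-1$, with at most $k+q$ pairs. The running time is therefore polynomial for fixed $k$ and $d$. □

## 6 Applications

In this section $G$ is undirected, and $k$ and $d$ are fixed.

**Corollary 6.1 (signed flow matrices).** *In polynomial time, one can decide whether a rational matrix is a linear combination of the matrices $\mathbf 1_L\mathbf 1_L^T$, and find such a decomposition. The same holds for integer combinations, and for flow tensors of order $d$.*

*Proof.* Solve a linear system over $\mathbb Q$ or $\mathbb Z$ on a generating list. □

**Corollary 6.2 (polynomial constraints).** *Let a fixed number of tests $p_j$ of degree $d$ be given, with sets $F_j$ of bounded size. Suppose that all take values in $\mathbb Q$, or all in one prime field. In polynomial time, one can find a linkage with $p_j(L)\notin F_j$ for all $j$, or decide that there is none.*

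*Proof.* A product of two coordinates of a flow tensor is a sum of coordinates, one for each way of merging their sequences. Hence $\prod_j\prod_{\gamma\in F_j}(p_j-\gamma)$ is a test of bounded degree. Evaluate it on a generating list for that degree. □

Over a fixed prime field, this includes equality constraints.

**Corollary 6.3 (linearization).** *Given a rational test $p$ of degree $d\ge1$, one can decide in polynomial time whether some cost vector $\boldsymbol c$ satisfies $p(L)=\boldsymbol c^T\mathbf 1_L$ for all linkages $L$ with the given pattern. One may also require $\boldsymbol c\ge\mathbf 0$.*

*Proof.* It suffices to impose these equations on a generating list. This is a linear program. □

The last application uses the dependence of tests on direction and order.

**Corollary 6.4 (knotted cycles).** *Fix an integer-valued knot invariant $\nu$ of finite type. Given a plane diagram of a graph embedded in $\mathbb R^3$, one can decide in polynomial time whether $\nu$ is nonzero on some cycle.*

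*Proof.* An invariant of type $n$ is a fixed integer combination of counts of subdiagrams with at most $n$ crossings in the based Gauss diagram [GPV00]. Subdivide the graph so that each edge contains at most one passage through a crossing. For a fixed arc $ts$, the cycles through it correspond to $(s,t)$-paths. Each count is then a test of degree $2n$ on these paths. □

## 7 Perspectives

The constants in Theorem 3.1 are computable, since its statement can be checked for any given $r$ and $D$. Our proof gives no useful estimate for them, and the algorithm is not practical. Flow tensors have only $O(|E|^d)$ coordinates, so a running time of $f(k,d)\,|E|^{O(d)}$ may be possible.

We describe the span by generators. The description in [SBS17] for acyclic digraphs is by explicit equations. A similar description for linkages would show which equations a lifted relaxation should contain.

Finally, Corollary 6.2 finds a feasible linkage but does not minimize its length. A weighted version would have to compute, for each length bound, the span of the flow tensors of the linkages that respect it.

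## A Proof of Lemma 3.3

We consider homogeneous sequences of tuples of straps, with their ports as coordinates and with each coordinate in a fixed sector. Tuples that involve one of the $b$ exceptional ports are always discarded. A strap is *local* if its two ports belong to the same sweep.

**Five configurations.** We first find a long sequence in which all tuples contain the same one of these configurations:

1. two straps from one sweep to two other, different sweeps;
2. two straps between the same two sweeps that meet them in opposite orders, when both sweeps are oriented by increasing tuple index;
3. a local strap, and a strap from a port between its ends to another sweep;
4. $m$ pairwise crossing local straps;
5. $m$ nested local straps, and a local strap from inside the innermost one to outside the outermost one.

By Lemma 3.2, only boundedly many breaks consist of the two ports of a single strap. Every other break gives two straps $a,b$ with consecutive ports. Extract a long homogeneous sequence of such pairs. The consecutive ports belong to one sweep $A$.

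Suppose that neither strap is local. If their other ports belong to different sweeps, we have configuration 1. Otherwise these ports belong to one sweep $A'$. They are not consecutive, so some strap $c$ has a port between them. Add $c$ to each tuple, and extract a homogeneous sequence of disjoint tuples again.

If $c$ leads to a third sweep, we have configuration 1. If $c$ leads to $A$, then it lies between $a$ and $b$ on $A'$ but not on $A$. This gives configuration 2. The only remaining possibility is that $c$ is local.

We may thus assume that one sector contains many straps $c$ whose intervals are pairwise disjoint. Replace each by a strap within its interval whose own interval is minimal under inclusion. By Lemma 3.2, we may assume that all these intervals are long in terms of $m$.

By minimality, every strap with a port strictly inside the interval of $c$ has its other port outside it. By the pigeonhole principle and the Erdős–Szekeres theorem, $m$ of these straps leave on the same side and are pairwise crossing or pairwise nested. Add them to $c$, and extract a homogeneous sequence of disjoint tuples of the same order type. If one of the $m$ straps leads to another sweep, we have configuration 3. Otherwise we have configuration 4 or 5.

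**Routing.** Let the wires run side by side in the collars of the sweeps, from one tuple to the next. The wires in a collar form a stack, with the top wire nearest to the ports. The top wire can leave through a port, and a wire that enters through a port becomes the top wire. At each tuple, the wires may pass unchanged, or we may perform one of the following operations.

1. Move a top wire between the central stack and one of two side stacks. Any wire can then be brought next onto the central stack, so every order can be obtained.
2. Move a top wire between two stacks. Alternatively, move two wires at once, so that they arrive in the order opposite to that of two single moves. This gives all adjacent transpositions.
3. Move a top wire between two stacks. Alternatively, let the top wire take the local strap while the second wire moves to the other stack. This again gives all adjacent transpositions.
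4. Let the top $\ell$ wires take $\ell$ of the crossing straps. This reverses their order, and such reversals generate all permutations.
5. Run the wires in the direction in which the additional strap leads out of the nested ones. Let the top $\ell-1$ wires take nested straps, and let the next wire take the additional strap. This moves the $\ell$th wire to the top, and such moves generate all permutations.

In each case, a number of consecutive tuples that depends only on $m$ suffices to put all wires on the entrance stack in any desired order. Choose an order in which paired wires are adjacent, and join each pair inside the collar. These tuples form an $m$-mixer. Taking $n$ disjoint runs of consecutive tuples gives $n$ mixers with pairwise disjoint intervals. □
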